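# Persistence in discrete optimization beyond zero-one variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal moment model asks for the largest expected optimal value of a discrete optimization problem when only the ranges and marginal moments of the objective coefficients are known. Bertsimas, Natarajan and Teo solved it by semidefinite programming for zero-one problems with a tractable convex hull. With general integer variables it is NP-hard. We extend their formulation to bounded integer programs with a tractable convex hull, keeping the zero-one variables exact.

Suppose that the other variables with random coefficients are substitutes, as in polymatroid optimization. We compute a feasible distribution whose expected optimal value is, up to a prescribed additive error, at least the tight bound for the problem in which the deviations of those coefficients from their means are multiplied by $t$. Here $t=1/2$ for arbitrary moments on bounded supports, and $t=1/\sqrt3$ for means and variances on the real line. The work is polynomial in the problem size and the inverse accuracy. Both constants are optimal in the oracle model. Without substitutes, the factors are $1/\kappa$ and $1/\sqrt{2\kappa-1}$, for an exchange constant $\kappa$ that can be taken to be the number of those variables.

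**Key words.** Persistence · Integer programming · Marginal moments · Submodularity

## 1. Introduction

Moment bounds offer a way to analyze an optimization problem whose data have a partly known distribution. Let $\mathcal X\subset\mathbb Z^n$ be finite and nonempty, and consider

$$Z(\tilde c)=\max\{\tilde c'x:\ x\in\mathcal X\},\tag{1}$$

where $\tilde c$ is random. Ties are broken by a fixed rule.

**Definition 1** ([3, 14]). *The **persistency** of $x_i$ at the value $k$ is the probability that the optimal solution of (1) has $x_i=k$.*

Let $\Theta_i$ be the nonempty set of distributions with support in $\Omega_i$ and a given moment vector $m_i=(1,m_{i1},\dots,m_{ij_i})$, where $j_i\ge1$. Let $\Theta$ consist of all joint distributions with marginals in these sets. The marginal moment model evaluates

$$Z^*=\sup_{\theta\in\Theta}E_\theta\, Z(\tilde c),\tag{2}$$

and reports the persistency under an extremal distribution. For $\mathcal X\subseteq\{0,1\}^n$, Bertsimas, Natarajan and Teo [3, Theorem 1], building on [2], showed that (2) is a convex program over the convex hull of $\mathcal X$ and the univariate moment cones.

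A small example shows what changes for other integer variables. The vertices of a graph are machines, and each edge is a job that runs on one of its two ends. The load $x_i$ of machine $i$ earns a random profit $\tilde c_i$ per job, so

$$Z(c)=\sum_{\{i,j\}}\max(c_i,c_j).$$

One could introduce a zero-one variable for every job and eligible machine, but the model then forgets that jobs on the same machine share a coefficient. Table 1 shows the effect on a triangle, where $Z(c)=\sum_i c_i+\max_i c_i-\min_i c_i$.

**Table 1.** Bounds for three jobs on three machines

| Information on each $\tilde c_i$ | Tight bound | Zero-one formulation |
|---|---|---|
| Uniform on $\{-1,1\}$ | $2$ | $3$ |
| Mean 0, variance 1 | $\sqrt6$ | $3$ |

On a general graph with the first kind of information, $E\,Z(\tilde c)$ is the expected size of the cut defined by the signs of $\tilde c$. Hence $Z^*$ is the size of a maximum cut, and computing it is NP-hard.

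Earlier extensions have concentrated on exact formulations. Natarajan, Song and Teo [14] treat integer variables through the convex hull of a binary expansion, which need not be tractable when that of $\mathcal X$ is. Mak, Rong and Zhang [11] solve the model for appointment scheduling. Chen, Ma, Natarajan, Simchi-Levi and Yan [5] prove NP-hardness for general polytopes and give two sufficient conditions for tractability. No exact polynomial method can cover the example above unless P = NP. Conic formulations that use cross moments appear in [13, 15, 20]. They are either intractable in general or require an explicit list of the pieces of the objective.

The closest approximation result is the correlation gap of Agrawal, Ding, Saberi and Ye [1]. For monotone submodular functions and known marginals, independence loses a factor of at most $e/(e-1)$ of the total value. This says little when the means dominate the fluctuations. It also does not address signed objectives or the choice of marginals within $\Theta_i$.

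We measure the loss against the fluctuations alone, and only against those of the general integer variables. When these variables are substitutes, we determine the best guarantee available with polynomially many oracle calls. To our knowledge, no such threshold was known for the marginal moment model.

**Contributions and structure of the paper:**

1. In Sect. 2, we recall the zero-one result and derive an exchange inequality.
2. In Sect. 3, we extend the formulation of [3] to bounded integer programs with a tractable convex hull. Theorem 1 gives the guarantee, and reduces to the exact result when all variables are zero-one.
3. In Sect. 4, we show that the constants $1/2$ and $1/\sqrt3$ for substitutes cannot be improved without exponentially many oracle calls.
4. In Sect. 5, we apply the result to network flows with both zero-one and general integer arcs.

## 2. Review: Moments, Substitutes and Exchange

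Let $P$ be the convex hull of $\mathcal X$. We call $P$ *tractable* if it has a linear description of polynomial size or is given by a linear optimization oracle. Write $\mu_i=m_{i1}$, and let $r_i$ be the difference between the largest and smallest values of $x_i$ on $\mathcal X$.

We divide the variables into three groups:

- a set $B$ of zero-one variables;
- a set $G$ of $g$ other variables with random coefficients;
- the rest, whose coefficients are constant.

Each random coefficient is of one of two types.

- **Bounded type.** $\Omega_i$ is a listed finite set or a compact interval, and any number of moments is prescribed. This includes known discrete marginals. We put $\sigma_i=\max\Omega_i-\min\Omega_i$.
- **Mean-variance type.** $\Omega_i=\mathbb R$, and the mean $\mu_i$ and standard deviation $\sigma_i$ are prescribed.

We may assume $\sigma_ir_i>0$ for $i\in G$, since otherwise $\tilde c_i$ can be replaced by its mean. Errors are measured on the scale

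$$\Delta=\sum_{i\in G}\sigma_ir_i.$$

Let $\mathbb M_i(\Omega)$ be the cone of moment vectors, of orders $0$ to $j_i$, of finite nonnegative measures on $\Omega$. It is polyhedral for finite $\Omega$. For a compact interval it is closed and has a semidefinite representation [3, Sect. 2]. For $i\in B$ and $p\in[0,1]$, define

$$\varphi_i(p)=\max\{w_1:\ w\in\mathbb M_i(\Omega_i),\ m_i-w\in\mathbb M_i(\Omega_i),\ w_0=p\}.$$

For the mean-variance type, the Cauchy–Schwarz inequality and a two-point distribution give $\varphi_i(p)=\mu_ip+\sigma_i\sqrt{p(1-p)}$.

**Proposition 1** ([3]). *The function $\varphi_i$ is concave and continuous. Let $x_i$ be a zero-one random variable with mean $p$. Every $\tilde c_i$ with distribution in $\Theta_i$ satisfies $E(\tilde c_ix_i)\le\varphi_i(p)$. Such a $\tilde c_i$ can be generated from $x_i$ so that equality holds.*

*Proof.* The moments $w_j=E(\tilde c_i^{\,j}x_i)$ are feasible in the definition of $\varphi_i(p)$. Conversely, take an optimal $w$. Draw $\tilde c_i$ with moments $w/p$ when $x_i=1$, and with moments $(m_i-w)/(1-p)$ when $x_i=0$. Concavity follows from convexity of the cone. Continuity at the endpoints follows from $|\varphi_i(p)-\mu_ip|\le\sigma_i\sqrt{p(1-p)}$. □

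Let $e_i$ be the $i$th unit vector. We say that $\kappa\ge1$ is an *exchange constant* if

$$\kappa\,[Z(c+z/\kappa)-Z(c)]\le\sum_{i\in G}[Z(c+z_ie_i)-Z(c)]\tag{3}$$

for all $c\in\mathbb R^n$ and all $z$ supported on $G$. The variables in a set $H$ are *substitutes* if

$$Z(u\vee v)+Z(u\wedge v)\le Z(u)+Z(v)$$

whenever $u$ and $v$ agree outside $H$. Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Proposition 2.** *The number $\max(1,g)$ is always an exchange constant. If $G$ can be partitioned into $k\ge1$ sets of substitutes, then $2k$ is an exchange constant.*

*Proof.* The first claim is Jensen's inequality. For the second, write $z=z^1+\dots+z^{2k}$ by separating the positive and negative entries within each set. Convexity gives

$$2k\,[Z(c+z/2k)-Z(c)]\le\sum_{h}[Z(c+z^h)-Z(c)].$$

Let $u,v$ have disjoint supports within one set of substitutes, and be both nonnegative or both nonpositive. Then $Z(c+u+v)+Z(c)\le Z(c+u)+Z(c+v)$. By induction,

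$$Z(c+z^h)-Z(c)\le\sum_i[Z(c+z^h_ie_i)-Z(c)].$$

Summing over $h$ proves (3). □

The main example comes from an integer-valued submodular function $f$ on the subsets of $[n]=\{1,\dots,n\}$, with $f(\emptyset)=0$. Writing $x(T)=\sum_{i\in T}x_i$, its *base polytope* is

$$\{x:\ x(T)\le f(T)\text{ for all }T,\quad x([n])=f([n])\}.$$

By Edmonds [6], its vertices are the vectors of increments of $f$ along the orderings of $[n]$. The greedy algorithm optimizes over it with $n$ evaluations of $f$, and gives

$$Z(c)=\int_0^\infty f(\{i:c_i>a\})\,da+\int_{-\infty}^0\big[f(\{i:c_i>a\})-f([n])\big]\,da.$$

The level sets of $u\vee v$ and $u\wedge v$ are the union and intersection of those of $u$ and $v$. All the variables are therefore substitutes, and $\kappa=2$ is an exchange constant.

## 3. Marginal Moment Model with Integer Variables: Formulation and Analysis

Let $\tilde\zeta_i=\tilde c_i-\mu_i$ for $i\in G$, and $\tilde\zeta_i=0$ otherwise. For $t\ge0$, define

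$$Z^*(t)=\sup_{\theta\in\Theta}E_\theta\,Z\big(\tilde c-(1-t)\tilde\zeta\big).$$

This multiplies the deviations in $G$ by $t$ and leaves the other coefficients unchanged. In particular, $Z^*(1)=Z^*$. Put

$$L(p)=\sum_{i\in B}\varphi_i(p_i)+\sum_{i\notin B}\mu_ip_i .$$

Then

$$Z^*(t)=\sup\big\{L(Ex^*)+t\,E(\tilde\zeta'x^*)\big\},\tag{4}$$

where the supremum is over joint distributions of $x^*\in\mathcal X$ and the coefficients in $G$, with the marginals of the latter in $\Theta_i$. To obtain "$\le$", let $x^*$ be the optimal solution and apply Proposition 1. To obtain "$\ge$", generate the coefficients in $B$ from $x^*$ by Proposition 1 and use $x^*$ as a feasible solution.

If $G=\emptyset$, (4) reads $Z^*=\max_{p\in P}L(p)$, which is the formulation of [3]. Otherwise we represent the deviations in $G$ by finitely many *scenarios*, which are vectors supported on $G$.

Fix an exchange constant $\kappa\le\max(1,g)$, an accuracy $\varepsilon\in(0,1]$, and $\beta=\varepsilon/5$. For $i\in G$ we define a finite set $\Gamma_i$ of trial values and a convex set $\Pi_i$ of mean-zero distributions. We also define a weight $\gamma$. There are two cases.

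**Case 1: all coefficients in $G$ are of bounded type.** Put $\gamma=1$.

If $\Omega_i$ is finite, let $\Gamma_i=\Omega_i-\mu_i$, and let $\Pi_i$ be $\Theta_i$ shifted by $-\mu_i$.

If $\Omega_i$ is an interval, cut it into $\lceil1/\beta\rceil$ equal cells. Round $\tilde c_i$ at random to an end of its cell, preserving the conditional mean, and subtract $\mu_i$. Let $\Gamma_i$ be the possible values, and $\Pi_i$ the distributions obtained in this way from $\Theta_i$.

The latter set is compact and has a semidefinite representation. Write $m_i$ as a sum of vectors $w\in\mathbb M_i([a,b])$, one for each cell $[a,b]$. That cell gives mass $(bw_0-w_1)/(b-a)$ to $a$ and mass $(w_1-aw_0)/(b-a)$ to $b$.

**Case 2: all coefficients in $G$ are of mean-variance type.** Put $\gamma=(2\kappa-1)/\kappa$. Let $\Gamma_i$ consist of the integer multiples of $\beta\sigma_i$ with absolute value at most $2\kappa\sigma_i/\beta$. Let $\Pi_i$ consist of all finitely supported distributions with mean zero and second moment at most $\sigma_i^2$.

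For a finite set $S$ of scenarios, consider the convex program

$$\begin{aligned}
M(S)=\max\quad&\gamma L(p)+\sum_{s\in S}s'y^s\\
\text{s.t.}\quad&\sum_{s\in S}\lambda_s=1,\qquad p=\sum_{s\in S}y^s,\\
&\lambda_s\ge0,\quad y^s\in\lambda_sP,&& s\in S,\\
&\text{the distribution of }s_i\text{ under }\lambda\text{ lies in }\Pi_i,&& i\in G.
\end{aligned}\tag{5}$$

A feasible solution describes a random pair $(\xi,y)$ that equals $(s,y^s/\lambda_s)$ with probability $\lambda_s$. Conversely, let $(\xi,y)$ be a random pair with $\xi\in S$, $y\in P$, and the marginals of $\xi$ in $\Pi_i$. It gives a feasible solution through $y^s=E(y\,1_{\{\xi=s\}})$. We call such a pair *feasible on $S$*, and write

$$\Phi_i=E(\xi_iy_i),\qquad \Phi=\sum_{i\in G}\Phi_i.$$

Since $E\xi_i=0$ and $E|\xi_i|\le\sigma_i$, we have $|\Phi|\le\Delta$.

Let $N(S)$ consist of $S$ and all scenarios obtained from a member of $S$ by replacing one coordinate $i\in G$ with a value in $\Gamma_i$. In Case 2, also include those obtained by multiplying one coordinate by $1-\beta$. For $g\ge1$, put $\tau=\beta^2\Delta/(2g)$.

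**Algorithm A:**

1. In Case 1, let $S$ be the support of the comonotone coupling of any distributions in the sets $\Pi_i$. In Case 2, or if $G=\emptyset$, let $S=\{0\}$. Solve (5) on $S$. If $G=\emptyset$, go to Step 4.
2. Solve (5) on $N(S)$. If $M(N(S))\le M(S)+\tau$, go to Step 4.
3. Reduce the support of the new solution by Carathéodory's theorem, preserving feasibility and value. Call this support $S$, and return to Step 2.
4. From the solution on $S$, return $V=L(p)+\Phi-\beta\Delta$ and the distribution $\hat\theta$ of Lemma 1 below.

We can now state the main result.

**Theorem 1.** *Let $t=1/\kappa$ in Case 1 and $t=1/\sqrt{2\kappa-1}$ in Case 2. Algorithm A returns a number $V$ and a distribution $\hat\theta\in\Theta$ such that*

$$Z^*(t)-\varepsilon\Delta\ \le\ V\ \le\ E_{\hat\theta}\,Z(\tilde c)\ \le\ Z^*.\tag{6}$$

*It solves at most $2+50g/\varepsilon^2$ instances of (5). The number of scenarios in each is polynomial in $n$, $1/\varepsilon$ and the sizes of the finite supports. In particular:*

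(i) *If $G=\emptyset$, then $V=Z^*$.*

(ii) *If the variables in $G$ are substitutes, then (6) holds with $t=1/2$ in Case 1 and $t=1/\sqrt3$ in Case 2.*

The proof borrows several ideas. Changing one coordinate of a coupling at a time recalls the rearrangement algorithm [16]. The use of submodularity at a local optimum follows [7]. The comparison with an independent copy of an optimal strategy is a smoothness argument in the sense of [17]. The weight $\gamma$ is in the spirit of the reweighted local search of [19], and the prices in Lemma 2 go back to [12].

We first turn a solution of (5) into a distribution.

**Lemma 1.** *Every feasible solution of (5) yields a distribution $\hat\theta\in\Theta$ with $E_{\hat\theta}Z(\tilde c)\ge L(p)+\Phi-\beta\Delta$.*

*Proof.* Draw $(\xi,y)$, and then draw $x\in\mathcal X$ with conditional mean $y$. Thus $Ex=p$ and $E(\xi'x)=\Phi$. Generate $\tilde c_i$ for $i\in B$ by Proposition 1. For $i\in G$, proceed as follows.

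- If $\Omega_i$ is finite, put $\tilde c_i=\mu_i+\xi_i$.
- If $\Omega_i$ is an interval, $\xi_i$ is distributed as the centered rounding of a member of $\Theta_i$. Draw $\tilde c_i$ from the conditional distribution of that member given its rounding. The difference $\tilde c_i-\mu_i-\xi_i$ has mean zero and absolute value at most $\beta\sigma_i$. It changes $E(\tilde c_ix_i)$ by at most $\beta\sigma_ir_i$.
- In Case 2, add to $\mu_i+\xi_i$ an independent mean-zero variable that raises the variance to $\sigma_i^2$. This does not change $E(\tilde c_ix_i)$.

The marginals lie in $\Theta_i$, and $E\,Z(\tilde c)\ge E(\tilde c'x)\ge L(p)+\Phi-\beta\Delta$. □

The next lemma replaces all the zero-one coefficients by a single vector of prices. This is why those variables cause no loss.

**Lemma 2.** *Let $g\ge1$. Let $(\xi,y)$ be the final solution of Algorithm A, and let $M=M(S)$. There are $\ell\in\mathbb R^n$ and $C\in\mathbb R$ such that*

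$$C+\gamma\ell'q\ge\gamma L(q)\qquad\text{for all }q\in P,\tag{7}$$

$$C+E\big[(\gamma\ell+\bar\xi)'\bar y\big]\le M+2\tau\qquad\text{for all pairs }(\bar\xi,\bar y)\text{ feasible on }N(S).\tag{8}$$

*Proof.* For $i\in B$, let $\varphi_i^*(d)=\max_{0\le q\le1}(\varphi_i(q)-dq)$. Since $\varphi_i$ is concave and continuous,

$$\varphi_i(q)=\inf_{d}\,(\varphi_i^*(d)+dq).$$

Substitute this into (5) on $N(S)$. The resulting function is convex and continuous in $d\in\mathbb R^B$. It is affine in the variables of (5), which range over a compact convex set. By the minimax theorem [18], the infimum and the maximum can be interchanged. Hence there is a vector $d$ for which the maximum is at most $M(N(S))+\tau\le M+2\tau$.

Put $\ell_i=d_i$ for $i\in B$ and $\ell_i=\mu_i$ otherwise, and let $C=\gamma\sum_{i\in B}\varphi_i^*(d_i)$. The choice of $d$ gives (8), and the definition of $\varphi_i^*$ gives (7). □

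*Proof of Theorem 1.* If $G=\emptyset$, then $\Delta=0$, and the result follows from (4) and Lemma 1. Assume $g\ge1$.

*Number of iterations.* Let $L_0=\max_{q\in P}L(q)$. Taking $y$ constant shows that $M(S)\ge\gamma L_0$, while $|\Phi|\le\Delta$ gives $M(S)\le\gamma L_0+\Delta$. Each visit to Step 3 increases $M(S)$ by more than $\tau$. There are therefore at most $\Delta/\tau=50g/\varepsilon^2$ visits.

Feasibility and value in (5) depend only on the expectations of $y$, of $\xi'y$, and of the following functions:

- in Case 1, the indicators of the events $\xi_i=a$, for $a\in\Gamma_i$;
- in Case 2, the variables $\xi_i$ and $\xi_i^2$.

Carathéodory's theorem leaves at most one more scenario than the number of these expectations. Thus $S$ and $N(S)$ always have polynomial size.

*Comparison with an arbitrary distribution.* By Lemma 1, only the first inequality in (6) remains. Use the notation of Lemma 2, and put $c=\gamma\ell+\xi$. Applying (7) at $q=p$, and (8) to $\xi$ together with an optimal solution for $c$, gives

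$$M\le C+E(c'y)\le C+E\,Z(c)\le M+2\tau.\tag{9}$$

Fix a pair $(\tilde\zeta,x^*)$ feasible in (4), independent of $(\xi,y)$, and write $L^*=L(Ex^*)$. In each case we will construct from it a random vector $\eta$ supported on $G$, with $\eta_i\in\Gamma_i$. The pair $(\eta,x^*)$ will be independent of $(\xi,y)$.

Let $\xi^i$ be $\xi$ with coordinate $i$ replaced by $\eta_i$, and let

$$D_i=E\,Z(\gamma\ell+\xi^i)-E\,Z(c).$$

Apply (3) with $z=\eta-\xi$, and use $Z(c+z/\kappa)\ge(c+z/\kappa)'x^*$. This gives

$$\kappa\,[Z(c)-c'x^*]+\sum_{i\in G}[Z(\gamma\ell+\xi^i)-Z(c)]\ \ge\ (\eta-\xi)'x^*.$$

By independence and $E\xi=0$, we have $E(\xi'x^*)=0$. Hence $E(c'x^*)=\gamma\ell'Ex^*\ge\gamma L^*-C$ by (7). Taking expectations and using (9), we obtain

$$\kappa\,(M+2\tau-\gamma L^*)+\sum_{i\in G}D_i\ \ge\ E(\eta'x^*).\tag{10}$$

*Case 1.* Let $\eta_i=\tilde\zeta_i$ if $\Omega_i$ is finite. Otherwise let $\eta_i$ be its rounding, performed with fresh randomness. Then $\eta_i$ has its distribution in $\Pi_i$, and $E(\eta'x^*)=E(\tilde\zeta'x^*)$.

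The vector $\xi^i$, together with an optimal solution for $\ell+\xi^i$, is feasible on $N(S)$. So (8) and (9) give $D_i\le2\tau$. Since $\gamma=1$ and $M=L(p)+\Phi$, inequality (10) yields

$$L(p)+\Phi\ \ge\ L^*+\frac1\kappa E(\tilde\zeta'x^*)-4g\tau.$$

Take the supremum in (4) and use $4g\tau=2\beta^2\Delta$. This gives $V\ge Z^*(1/\kappa)-3\beta\Delta$.

*Case 2.* Let $u_i$ be the standard deviation of $x_i^*$. If $u_i\le\beta r_i$, put $\eta_i=0$. Otherwise round

$$(1-\beta)\sqrt{2\kappa-1}\;\sigma_i\,\frac{x_i^*-Ex_i^*}{u_i}$$

at random to an adjacent multiple of $\beta\sigma_i$, preserving the conditional mean. The displayed variable has absolute value at most $\kappa\sigma_i/\beta$, so $\eta_i\in\Gamma_i$. Rounding adds at most $\beta^2\sigma_i^2/4$ to its second moment, and $(1-\beta)^2+\beta^2/4\le1$. With either choice of $\eta_i$,

$$E\eta_i=0,\qquad E\eta_i^2\le(2\kappa-1)\sigma_i^2,\qquad E(\eta_ix_i^*)\ge\sqrt{2\kappa-1}\,\sigma_i(u_i-\beta r_i).$$

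The Cauchy–Schwarz inequality gives $E(\tilde\zeta_ix_i^*)\le\sigma_iu_i$. Therefore

$$E(\eta'x^*)\ge\sqrt{2\kappa-1}\,\big[E(\tilde\zeta'x^*)-\beta\Delta\big].\tag{11}$$

The variance of $\eta_i$ may be too large for $\xi^i$ to be feasible. We compensate by shrinking $\xi_i$ in other scenarios. Let

$$\omega=\frac{2\kappa-2}{\beta(2-\beta)},$$

and form the following random pair:

- with probability $1/(1+\omega)$, take $\xi^i$ and an optimal solution for $\gamma\ell+\xi^i$;
- with probability $\omega/(1+\omega)$, take $\xi-\beta\xi_ie_i$ and the solution $y$.

The marginals other than $i$ are unchanged. Coordinate $i$ has mean zero and second moment at most

$$\frac{(2\kappa-1)+\omega(1-\beta)^2}{1+\omega}\,\sigma_i^2=\sigma_i^2.$$

The pair is thus feasible on $N(S)$, and (8) gives

$$\big[C+E\,Z(\gamma\ell+\xi^i)\big]+\omega\big[C+E(c'y)-\beta\Phi_i\big]\le(1+\omega)(M+2\tau).$$

By (9), both $C+E(c'y)$ and $C+E\,Z(c)$ are at least $M$. It follows that

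$$D_i\le\omega\beta\,\Phi_i+2\tau(1+\omega).$$

Now $\omega\beta=(\kappa-1)\big(1+\frac{\beta}{2-\beta}\big)$, $1+\omega\le(2\kappa-1)/\beta$, and $|\Phi|\le\Delta$. Summing over $i$,

$$\sum_{i\in G}D_i\le(\kappa-1)\Phi+(\kappa-1)\beta\Delta+2g\tau(2\kappa-1)/\beta.\tag{12}$$

The weight $\gamma$ was chosen so that

$$\kappa M+(\kappa-1)\Phi=(2\kappa-1)\big(L(p)+\Phi\big).$$

Substitute (11) and (12) into (10), and divide by $2\kappa-1$:

$$L(p)+\Phi\ \ge\ L^*+\frac{E(\tilde\zeta'x^*)}{\sqrt{2\kappa-1}}-\frac32\beta\Delta-2\tau-\frac{2g\tau}{\beta}.$$

Here $2g\tau/\beta=\beta\Delta$ and $2\tau\le\beta\Delta/5$. Taking the supremum in (4) gives $V\ge Z^*(t)-4\beta\Delta$, which proves (6).

Part (ii) follows from Proposition 2 with $\kappa=2$ when $g\ge2$. When $g=1$, we have (6) with $t=1$, and $Z^*(t)\le Z^*$ for $t\le1$. The last inequality holds because $Z^*(t)$ is convex in $t$ and at least $Z^*(0)=L_0$. □

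**Remarks.**

(a) If $P$ has a description of polynomial size, (5) is a linear or semidefinite program of polynomial size. If $P$ is given by an oracle, the ellipsoid method applies [9]. As in [3], we regard these convex programs as solved exactly. This convention is unnecessary for rational input when all supports are finite, or in Case 2 with $B=\emptyset$. The programs are then linear, with data of polynomial length.

(b) A conservative bound is also available. Run the algorithm after multiplying the deviations in $G$ by $1/t$. Its output plus $\varepsilon\Delta/t$ is an upper bound on $Z^*$, and is at most $Z^*(1/t)+\varepsilon\Delta/t$.

(c) The guarantee implies ordinary approximation ratios, up to the additive error. If the means and the feasible solutions are nonnegative, then $L\ge0$ on $P$, and (4) gives $Z^*(t)\ge tZ^*$.

In Case 2 no sign condition is needed for the excess over $Z^*(0)$. There (4) equals the supremum of $L(Ex^*)+t\sum_{i\in G}\sigma_iu_i$. Use $x^*$ with probability $t^2$, and otherwise use a random solution whose mean maximizes $L$. Each standard deviation is then at least $tu_i$. By concavity of $L$,

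$$Z^*(t)-Z^*(0)\ge t^2\,\big(Z^*-Z^*(0)\big).$$

(d) The analysis uses only the concavity and continuity of $\varphi_i$. The coefficients in $B$ may therefore have unbounded ranges and any number $j_i\ge2$ of moments. In that case $\varphi_i$ is a supremum, and Lemma 1 holds asymptotically, as in [3].

(e) The distribution $\hat\theta$ is explicit, so persistency under it can be estimated by sampling. The theorem bounds its expected optimal value. It does not assert that its persistency is close to that of an exactly extremal distribution.

## 4. Optimality of the Guarantees

We now show that both constants in Theorem 1(ii) are best possible. The two set functions used below are those of Feige, Mirrokni and Vondrák [7]. For $\pm1$ marginals the conclusion is essentially their lower bound. The mean-variance case requires a different evaluation of the same pair.

**Theorem 2.** *Consider base polytopes given by an oracle for $f$ or for linear optimization, and one of the following two models:*

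- *every coefficient is uniform on $\{-1,1\}$, and $t_0=1/2$;*
- *every coefficient has mean 0 and variance 1, and $t_0=1/\sqrt3$.*

*For every $t>t_0$ there are $\varepsilon,\alpha>0$ with the following property. Suppose a randomized algorithm returns, on every instance and with probability at least $2/3$, a number $V$ with $Z^*(t)-\varepsilon\Delta\le V\le Z^*$. Then it needs at least $e^{\alpha n}$ oracle calls in the worst case, for all large even $n$.*

*Proof.* Choose $\delta\in(0,1/2)$ and $\varepsilon>0$ with $t(1-2\delta)-4\varepsilon>t_0$. Let $m=\lfloor\delta n\rfloor\ge1$. For $v\in\{-1,1\}^n$ with $v([n])=0$, define

$$f_0(T)=|T|(n-|T|),\qquad f_v(T)=f_0(T)+\big(\max\{|v(T)|-m,0\}\big)^2.$$

The mixed second differences of $f_0$ equal $-2$. The function $a\mapsto(\max\{|a|-m,0\})^2$ has second differences in $[0,2]$, so it contributes at most $2$ to those of $f_v$. Both set functions are therefore submodular.

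Both vanish at $\emptyset$ and $[n]$, and equal $n-1$ on singletons and their complements. Hence $|x_i|\le n-1$ on their base polytopes, and $\Delta\le4n^2$. All variables are in $G$ and all means are zero, so $Z^*(t)=tZ^*$. If $c\in\{-1,1\}^n$ is positive exactly on $T$, then $Z(c)=2f(T)$.

For $f_v$, let $\tilde c=\pm v$ with equal probabilities. This distribution is feasible in both models, and shows that

$$Z^*\ge n^2/2+2(n/2-m)^2\ge(1-2\delta)n^2.$$

A correct output on $f_v$ therefore exceeds $t_0n^2$.

For $f_0$ in the first model, $Z^*\le2\max_T f_0(T)=n^2/2$. For the second model, note that the vertices are the permutations of $(n-1,n-3,\dots,1-n)$. Each has squared Euclidean norm $n(n^2-1)/3$. Thus

$$E\,Z(\tilde c)\le\sqrt{n^3/3}\;E\|\tilde c\|\le n^2/\sqrt3.$$

In both models, a correct output on $f_0$ is at most $t_0n^2$.

Choose $v$ uniformly among the vectors with $v([n])=0$. For a fixed set $T$, Hoeffding's inequality for sampling without replacement [10] gives

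$$\Pr\big(f_v(T)\ne f_0(T)\big)=\Pr\big(|v(T)|>m\big)\le2e^{-m^2/(2n)}.$$

Suppose the algorithm evaluates $f$ at most $Q$ times. With the same random bits, its runs on $f_0$ and $f_v$ differ with probability at most $2Qe^{-m^2/(2n)}$. Correctness forces this probability to be at least $1/3$, so $Q\ge e^{m^2/(2n)}/6$. Finally, a linear optimization call can be simulated by $n$ evaluations of $f$. □

Adding $n|T|$ to both functions makes them monotone and leaves the expected values unchanged. Theorem 2 thus holds for polymatroids, where the feasible solutions are nonnegative.

Without any structure, Theorem 1 gives $t=1/\sqrt{2n-1}$ in Case 2. When the means are zero and $G=[n]$, its additive error can be made relative, because $Z^*\ge\max_i\sigma_ir_i/2\ge\Delta/(2n)$. The next result shows that this guarantee is optimal up to a factor $O(\sqrt{\log n})$ for polynomially many calls. The argument follows the oracle bounds for radii in [4].

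**Proposition 3.** *Let all means be 0 and all variances 1. Suppose a randomized algorithm makes at most $Q\ge1$ linear optimization calls and, for every finite $\mathcal X\subset\mathbb Z^n$, returns $V\in[tZ^*,Z^*]$ with probability at least $2/3$. Then*

$$t\le\frac{1+\sqrt{2\ln(8Q)}}{\sqrt n}.$$

*Proof.* Let $\rho=\sqrt{2\ln(8Q)}$ and $K=\lceil\sqrt n\,\rceil$. Let $\mathcal X_0$ be the integer points of norm at most $K(\rho+1)$. Let $\mathcal X_v=\mathcal X_0\cup\{Kv,-Kv\}$, with $v$ uniform on $\{-1,1\}^n$.

For $c\ne0$, rounding $(K\rho+\sqrt n/2)\,c/\|c\|$ to the nearest integer point gives an $x\in\mathcal X_0$ with $c'x\ge K\rho\|c\|$. An oracle for $\mathcal X_v$ can therefore answer as the oracle for $\mathcal X_0$ does, unless $|c'v|>\rho\|c\|$. This event has probability at most $2e^{-\rho^2/2}$ by [10]. The two runs differ with probability at most $1/4$.

We have $Z^*\le K(\rho+1)\sqrt n$ for $\mathcal X_0$, and $Z^*\ge Kn$ for $\mathcal X_v$. If $t>(\rho+1)/\sqrt n$, correct outputs would distinguish the two, and the runs would differ with probability at least $1/3$. □

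## 5. Application in Network Flows

Let $\mathcal X$ be the set of integer flows in a directed network without loops, with integer supplies and finite integer capacities. Its convex hull is the usual flow polytope. The following fact is due to Gale and Politof [8], and we include a proof.

**Proposition 4.** *Arcs with a common tail are substitutes. The same is true of arcs with a common head.*

*Proof.* Let $H$ be such a set of arcs, and let $u,v$ agree outside $H$. Take optimal flows $x$ for $u\vee v$ and $\bar x$ for $u\wedge v$. Decompose $x-\bar x$ into simple cycles whose signs agree with those of $x-\bar x$. A simple cycle uses at most two arcs of $H$, and if it uses two, their signs are opposite. Each cycle thus has at most one positive entry in $H$.

Let $w$ be the sum of the cycles that have a positive entry at an arc with $u_i>v_i$. Let $\bar w$ be the sum of the others. Then $\bar w_i\le0$ where $u_i>v_i$, and $w_i\le0$ where $v_i>u_i$. The flows $\bar x+w$ and $x-w$ are feasible, and

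$$\begin{aligned}
&u'(\bar x+w)+v'(x-w)-(u\vee v)'x-(u\wedge v)'\bar x\\
&\qquad=-\sum_{i:\,u_i>v_i}(u_i-v_i)\bar w_i-\sum_{i:\,v_i>u_i}(v_i-u_i)w_i\ \ge\ 0.
\end{aligned}$$

Hence $Z(u)+Z(v)\ge Z(u\vee v)+Z(u\wedge v)$. □

Theorem 1(ii) therefore applies whenever the arcs in $G$ share a tail or share a head. The rest of the network may contain any number of unit-capacity arcs with random coefficients, and any number of other arcs with constant coefficients. If $G$ splits into $k$ such stars, Proposition 2 gives the exchange constant $2k$.

For example, consider assigning jobs to machines with integer capacities. Each assignment has a random value, and each machine has a random operating cost per job. The assignment arcs are zero-one, and the machine loads are arcs into a common sink. This problem contains the NP-hard example of Sect. 1.

Algorithm A treats the assignment values exactly. It loses only the factor $1/2$ or $1/\sqrt3$ on the deviations of the operating costs, besides the additive error, whatever the number of jobs and machines. Theorem 2 concerns oracles, so it does not exclude better constants for explicitly given networks.

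## 6. Conclusions

We have extended the marginal moment formulation from zero-one problems to bounded integer programs with a tractable convex hull. The zero-one variables remain exact, and the loss on the others is controlled by an exchange constant. For substitutes, the best factors attainable with polynomially many oracle calls are $1/2$ for moments on bounded supports and $1/\sqrt3$ for means and variances. We leave open the exact factors for exchange constants other than 1 and 2, and the best factors for explicit networks.
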